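\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{property}{Property}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bl}{\mathbf{l}}
\newcommand{\bh}{\mathbf{h}}
\newcommand{\bp}{\mathbf{p}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bd}{\mathbf{d}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\ri}{ri}

\title{Deriving the Latent Objective of Self-Paced Learning\\ from a Single Shift of the Loss}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Self-paced learning (SPL) fits a model together with weights that favor easy samples. Using concave conjugacy, Liu, Ma, Meng, Wang and Zhang showed that SPL minimizes a latent concave objective, which for a strictly convex regularizer is the integral of the weight function up to a constant. We prove this Model Equivalence theorem by one chain of inequalities and one substitution: the loss is shifted by the error in the claimed formula, and this forces the error to vanish. The proof uses no duality, no derivative, and no refinement of partitions. It needs no convexity of the regularizer, and it gives a sharp error bound when the weights are only approximately optimal. We also give a direct proof of the companion formula for the latent objective of self-paced curriculum learning (SPCL).
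\end{abstract}

\section{Introduction}

Curriculum learning \cite{Bengio} presents training samples in a prescribed order of difficulty. Self-paced learning (SPL) \cite{Kumar} leaves the order to the learner: each sample receives a weight in $[0,1]$, and the weights are optimized along with the model. Self-paced curriculum learning (SPCL) \cite{Jiang} combines the two by confining the weights to a region that encodes prior knowledge.

Several studies have asked what these schemes minimize. Meng et al.\ \cite{Meng} identified alternating minimization for SPL with a majorization-minimization algorithm for the integral of the weight function. Ma et al.\ \cite{Ma} analyzed its convergence, and Fan et al.\ \cite{Fan} studied SPL through implicit regularization. Liu et al.\ \cite{Liu} then passed from the algorithms to the objectives. Their main result, the Model Equivalence theorem \cite[Section~3.3, Theorem~6]{Liu}, says that eliminating the weights leaves a concave function $F_\lambda$ of the loss, and that for a strictly convex regularizer
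\begin{equation}\label{eq:main}
F_\lambda(l)=\int_0^l v(\lambda,j)\,dj+C(\lambda).
\end{equation}
Their framework rests on the duality of subdifferentials and on the duality between essential strict convexity and essential smoothness \cite[Theorems~23.5 and~26.3]{Rock}.\footnote{The text of \cite{Liu} available to us omits the appendices. We describe its method from the tools set up in its main text.}

Formula \eqref{eq:main} is an envelope formula, and other proofs of it are known. It follows from the representation of a convex function as the integral of a one-sided derivative \cite[Corollary~24.2.1]{Rock}. It is also a special case of the envelope theorem of Milgrom and Segal \cite{MS}, which relies on Lebesgue's fundamental theorem of calculus. The simplest earlier proof we know is the usual one for Myerson's payment identity \cite{Myerson}: bound the increments of $F_\lambda$ on both sides, sum over a partition, and let the mesh tend to zero. The closest to ours is that of Sinander \cite{Sinander}, who, in a much more general setting, integrates the effect of a uniform shift of the parameter and differentiates at shift zero.

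However, each of these arguments passes to an infinitesimal scale, through either a derivative or a sequence of partitions. This step turns out to be unnecessary.

This paper makes three contributions. Firstly, we prove the Model Equivalence theorem with a single shift. If $\Delta$ is the error in \eqref{eq:main}, shifting the loss by $h$ gives $h\Delta\le h^2/2$, and we put $h=\Delta$. The partition proof is itself short, so the gain over it lies in the removal of the approximation and the limit rather than in length. The only limit left is the one inside the definition of the integral. Secondly, the same substitution gives a sharp bound for inexact weights, which need not be monotone. Thirdly, we prove the SPCL theorem \cite[Theorem~8]{Liu} without citing the rule for the conjugate of a sum.

The starting inequality (Property~\ref{prop:reuse}) is classical and is the one used in \cite{Myerson}. The integrated shift appears in \cite{Sinander}. Taking a step equal to a slope is the familiar device behind Glaeser's inequality for nonnegative functions \cite{Glaeser}. What we add is their combination, which we have not found elsewhere. The SPCL proof applies the classical quadratic penalty method, as in McShane \cite{McShane}, and we claim no new technique there.

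Section~2 gives the definitions and the starting inequality. Section~3 proves the Model Equivalence theorem and its consequences, and Section~4 works out two examples. Section~5 treats SPCL.

\section{Related contents on latent objectives}

Bold letters denote vectors in $\R^n$, and $\|\cdot\|$ is the Euclidean norm. A function on $\R^n$ is called increasing if it is nondecreasing in each coordinate. Integrals are oriented Riemann integrals, so $\int_b^a=-\int_a^b$.

\subsection{Regularizer and weight function}

\begin{definition}[Regularizer]\label{def:reg}
A \emph{regularizer} is a lower semi-continuous function $R:\R^n\to(-\infty,+\infty]$ whose domain $\dom R=\{R<+\infty\}$ is a nonempty subset of $[0,1]^n$.
\end{definition}

\begin{definition}[Latent Objective and Weight Function]\label{def:latent}
The \emph{latent objective} of $R$ is
\[
F(\bl)=\min_{\bv\in[0,1]^n}\{\ip{\bv}{\bl}+R(\bv)\},\qquad \bl\in\R^n.
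\]
A \emph{weight function} is any choice of a minimizer $\bv(\bl)$ for each $\bl$.
\end{definition}

The minimum is attained and finite, because the cube is compact and $R$ is lower semi-continuous and finite somewhere. In the language of \cite{Liu}, $F$ is the concave conjugate of $-R$.

\subsection{Shift of the loss}

\begin{property}[Reuse of a Weight]\label{prop:reuse}
For all $\bl,\bh\in\R^n$,
\begin{equation}\label{eq:reuse}
\ip{\bv(\bl+\bh)}{\bh}\;\le\;F(\bl+\bh)-F(\bl)\;\le\;\ip{\bv(\bl)}{\bh}.
\end{equation}
\end{property}

\begin{proof}
The weight $\bv(\bl)$ is a candidate at the loss $\bl+\bh$, where it has value $F(\bl)+\ip{\bv(\bl)}{\bh}$. This is the right inequality. Exchanging $\bl$ and $\bl+\bh$ gives the left one.
\end{proof}

\section{Single-shift theory for SPL}

\subsection{SPL regime}

Let $\bl(f)\in\R^n$ be the vector of losses of a model $f\in\mathcal F$ on $n$ samples. SPL minimizes
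\[
E(f,\bv;\lambda)=\ip{\bv}{\bl(f)}+R_{SP}(\bv,\lambda)+R_{\mathcal F}(f)
\]
over $f\in\mathcal F$ and $\bv\in[0,1]^n$. Here $R_{\mathcal F}$ penalizes the model and $\lambda$ is the age parameter. We fix $\lambda$ and write $R=R_{SP}(\cdot,\lambda)$, $F=F_\lambda$ and $\bv(\bl)=\bv(\lambda,\bl)$. If $R$ is a sum of functions of the individual weights, the minimization in $\bv$ splits into $n$ problems of dimension one. Formula \eqref{eq:main} concerns these problems.

In \cite[Theorem~6]{Liu}, $R$ is assumed to be lower semi-continuous and strictly convex, with a domain that lies in $[0,1]$ and whose closure contains $0$ and $1$. Every such $R$ satisfies Definition~\ref{def:reg}, which is all we assume.

\subsection{Model equivalence}

\begin{theorem}[Model Equivalence]\label{thm:main}
Let $R$ be any regularizer.
\begin{enumerate}
\item[(i)] $F$ is concave, increasing and continuous, and
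\[
\inf_{f\in\mathcal F,\ \bv\in[0,1]^n}E(f,\bv;\lambda)=\inf_{f\in\mathcal F}\{F(\bl(f))+R_{\mathcal F}(f)\}.
\]
\item[(ii)] If $n=1$, then for every weight function $v$ and every $l\in\R$,
\[
F(l)=\int_0^l v(j)\,dj+F(0).
\]
That is, \eqref{eq:main} holds with $C(\lambda)=\min_v R_{SP}(v,\lambda)$.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) $F$ is a minimum of affine functions, hence concave. It is increasing and continuous by \eqref{eq:reuse}, since the weights lie in $[0,1]^n$. The identity follows by minimizing over $\bv$ first.

(ii) By \eqref{eq:reuse}, $v$ is nonincreasing, so the integral exists. Fix $a<b$ and put
\[
\Delta=F(b)-F(a)-\int_a^b v(j)\,dj .
\]
For every real $h$,
\begin{equation}\label{eq:chain}
\begin{aligned}
h\int_a^b v(j)\,dj
&\;\ge\;\int_a^b\bigl[F(j+h)-F(j)\bigr]\,dj\\
&\;=\;\int_0^h\bigl[F(b+t)-F(a+t)\bigr]\,dt
\;\ge\;h\bigl[F(b)-F(a)\bigr]-\frac{h^2}{2}.
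\end{aligned}
\end{equation}
The first step is \eqref{eq:reuse}. In the second, both sides equal $\int_b^{b+h}F-\int_a^{a+h}F$. For the third, \eqref{eq:reuse} places both $F(b+t)-F(b)$ and $F(a+t)-F(a)$ between $0$ and $t$, so they differ by at most $|t|$.

Thus $h\Delta\le h^2/2$. Taking $h=\Delta$ gives $\Delta=0$. Apply this to the interval with endpoints $0$ and $l$.
\end{proof}

The theorem says that the weight of a sample is the rate at which its loss enters the latent objective. This remains true where several weights are optimal, however the ties are broken.

\subsection{Relations}

The differentiability of $F$ is one of the preliminaries of the conjugacy approach \cite[Corollary~2]{Liu}. In dimension one it now follows from the theorem.

\begin{corollary}[Weight as Derivative]\label{cor:diff}
If $n=1$ and the regularizer $R$ is strictly convex, then the weight function is unique and continuous, and $F'=v$ on $\R$.
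\end{corollary}

Appendix~\ref{app:diff} contains the proof.

\subsection{On inexact weights}

The weights may be computed only approximately. They then need not be monotone in the loss, but the proof above still applies.

\begin{theorem}[Stable Model Equivalence]\label{thm:stable}
Let $R$ be a regularizer with $n=1$, and let $a<b$. Suppose that $u:[a,b]\to[0,1]$ and $e:[a,b]\to[0,\infty)$ are integrable and that
\[
u(j)\,j+R(u(j))\le F(j)+e(j)\qquad(a\le j\le b).
\]
Then
\[
\Bigl(F(b)-F(a)-\int_a^b u(j)\,dj\Bigr)^2\le 2\int_a^b e(j)\,dj .
\]
\end{theorem}

Appendix~\ref{app:stable} contains the proof. Theorem~\ref{thm:main}(ii) is the case $e=0$. The first example below shows that the constant $2$ cannot be lowered.

\section{Two examples of SPL regimes}

Let $\lambda>0$. The first example is the hard regularizer of \cite{Kumar}. It is not strictly convex, so it lies outside \cite[Theorem~6]{Liu}.
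\begin{enumerate}
\item $R(v)=-\lambda v$ on $[0,1]$, and $F(0)=-\lambda$.
\item $v(l)=1$ for $l<\lambda$ and $v(l)=0$ for $l>\lambda$. At $l=\lambda$ every weight is optimal.
\item Theorem~\ref{thm:main} gives the capped loss $F(l)=\min(l,\lambda)-\lambda$.
\end{enumerate}
Now use the inexact weight $u\equiv1$ on $[0,\lambda+s]$, where $s>0$. Its excess value is $e(j)=\max(j-\lambda,0)$, and both sides of the inequality in Theorem~\ref{thm:stable} equal $s^2$.

The second example is the logarithmic regularizer considered in \cite[Section~4]{Liu}. It is infinite at $0$, which requires no special treatment.
\begin{enumerate}
\item $R(v)=-\lambda\log v$ on $(0,1]$, and $F(0)=0$.
\item $v(l)=1$ for $l\le\lambda$ and $v(l)=\lambda/l$ for $l>\lambda$.
\item Theorem~\ref{thm:main} gives $F(l)=l$ for $l\le\lambda$ and $F(l)=\lambda+\lambda\log(l/\lambda)$ for $l>\lambda$.
\end{enumerate}

\section{Elementary theory for SPCL}

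SPCL restricts the weights to a curriculum region $\Psi\subset\R^n$. Put
\[
F^{new}(\bl)=\inf_{\bv\in\Psi}\{\ip{\bv}{\bl}+R(\bv)\},\qquad
\delta^*(\by|\Psi)=\inf_{\bp\in\Psi}\ip{\bp}{\by}.
\]
Minimizing over $\bv$ first gives, as before,
\[
\inf_{f\in\mathcal F,\ \bv\in[0,1]^n\cap\Psi}E(f,\bv;\lambda)=\inf_{f\in\mathcal F}\{F^{new}(\bl(f))+R_{\mathcal F}(f)\}.
\]

\subsection{Latent objective of SPCL}

The remaining assertion of \cite[Theorem~8]{Liu} is that $F^{new}$ is the sup-convolution of $F$ and $\delta^*(\cdot|\Psi)$.

\begin{theorem}[Latent Objective of SPCL]\label{thm:spcl}
Let $R$ be a convex regularizer and let $\Psi$ be nonempty, closed and convex. Then, as an identity in $(-\infty,+\infty]$,
\[
F^{new}(\bl)=\sup_{\by\in\R^n}\{F(\bl-\by)+\delta^*(\by|\Psi)\}\qquad(\bl\in\R^n).
\]
\end{theorem}

The proof, in Appendix~\ref{app:spcl}, invokes no separation or duality theorem.

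In \cite{Liu} this formula is stated under the hypothesis $\ri([0,1]^n\cap\Psi)\ne\emptyset$, where $\ri$ denotes relative interior, and is read off from the rule for the conjugate of a sum \cite[Theorem~16.4]{Rock}. The closure-free form of that rule assumes $\ri(\dom R)\cap\ri\Psi\neq\emptyset$, which is stronger, and it makes the supremum attained. For instance, take $n=1$, $R(v)=v\log v-v+1$ on $[0,1]$ and $\Psi=\{0\}$. The hypothesis of \cite{Liu} holds, $F^{new}\equiv1$ and $\delta^*(\cdot|\Psi)\equiv0$. But $F(l)=1-e^{-l}$ for $l\ge0$ and $F(l)=l$ for $l\le0$, so the supremum is not attained. The direct proof covers such boundary curriculums with no extra argument.

\subsection{Model equivalence under a curriculum}

The integral formula also holds when the weights are coupled, whether by the regularizer or by the curriculum.

\begin{corollary}[Coupled Weights]\label{cor:coupled}
Let $R$ be any regularizer and let $\Psi$ be any closed set that meets $\dom R$. For each $\bl$ let $\bv^{new}(\bl)$ attain the infimum defining $F^{new}(\bl)$. Then
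\[
F^{new}(\bl)=F^{new}(\mathbf 0)+\int_0^1\ip{\bv^{new}(t\bl)}{\bl}\,dt .
\]
\end{corollary}

Appendix~\ref{app:coupled} contains the proof. The corollary applies to the partial order and group curriculums of \cite{Liu}. With $\Psi=\R^n$ it is the $n$-dimensional form of \eqref{eq:main}.

\section{Conclusion}

The equivalence between SPL and its latent objective comes from one observation: a weight that is optimal at one loss can be reused at another. Integrating this inequality and shifting the loss by the error proves the Model Equivalence theorem for every lower semi-continuous regularizer. The same argument handles inexact and coupled weights. Convexity is used only for the differentiability of the latent objective and for the sup-convolution formula of SPCL.

\appendix

\section{Proof of Corollary~\ref{cor:diff}}\label{app:diff}

If there were two minimizers, their midpoint would have a smaller value, so $v(l)$ is unique. Let $l_k\to l$, and let $w$ be the limit of a convergent subsequence of $v(l_k)$. Along this subsequence, lower semi-continuity of $R$ and continuity of $F$ give
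\[
wl+R(w)\le\liminf\bigl[v(l_k)l_k+R(v(l_k))\bigr]=\lim F(l_k)=F(l).
\]
Hence $w=v(l)$. As $[0,1]$ is compact, $v(l_k)\to v(l)$. So $v$ is continuous, and differentiating Theorem~\ref{thm:main}(ii) gives $F'=v$. \qed

\section{Proof of Theorem~\ref{thm:stable}}\label{app:stable}

Using $u(j)$ as a candidate at the loss $j+h$ gives
\[
F(j+h)-F(j)\le h\,u(j)+e(j).
\]
Integrate over $[a,b]$ and apply the last two steps of \eqref{eq:chain}, which involve only $F$. With $\Delta=F(b)-F(a)-\int_a^b u$ we obtain $h\Delta\le h^2/2+\int_a^b e$ for every real $h$. Take $h=\Delta$. \qed

\section{Proof of Theorem~\ref{thm:spcl}}\label{app:spcl}

Fix $\bl$ and write $H(\bv)=\ip{\bv}{\bl}+R(\bv)$, so that $H\ge F(\bl)$. By the definitions, the supremum in the theorem is
\[
S=\sup_{\by}\ \inf_{\bv\in\dom R,\ \bp\in\Psi}\{H(\bv)+\ip{\by}{\bp-\bv}\}.
\]
Restricting the infimum to $\bp=\bv$ gives $S\le F^{new}(\bl)$. For the reverse inequality we may assume $S<+\infty$.

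For $k>0$, let $(\bv_k,\bp_k)$ minimize $H(\bv)+\frac k2\|\bp-\bv\|^2$ over $[0,1]^n\times\Psi$. A minimizer exists because this function is lower semi-continuous, is finite somewhere, and has bounded sublevel sets. Put $\bd=\bp_k-\bv_k$. Given $\bv\in\dom R$ and $\bp\in\Psi$, move the minimizer a fraction $t\in(0,1]$ of the way to $(\bv,\bp)$. Minimality and convexity give
\[
0\le t\bigl[H(\bv)-H(\bv_k)\bigr]+kt\ip{\bd}{\bp-\bv-\bd}+\frac{kt^2}{2}\|\bp-\bv-\bd\|^2 .
\]
Dividing by $t$ and letting $t\to0$, we get
\[
H(\bv)+\ip{k\bd}{\bp-\bv}\ge H(\bv_k)+k\|\bd\|^2 .
\]
The choice $\by=k\bd$ therefore shows that $S\ge H(\bv_k)+k\|\bd\|^2$. So $\bv_k$ lies in the compact set $K=\{H\le S\}$, and
\[
\dist(K,\Psi)^2\le\|\bd\|^2\le\frac{S-F(\bl)}{k}.
\]
Since $k$ is arbitrary, this distance is zero. As $K$ is compact and $\Psi$ is closed, they have a common point. Hence $F^{new}(\bl)\le S$. \qed

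\section{Proof of Corollary~\ref{cor:coupled}}\label{app:coupled}

Setting $R=+\infty$ outside $\Psi$ produces a regularizer with latent objective $F^{new}$. Thus $\bv^{new}$ exists, and \eqref{eq:reuse} holds for $F^{new}$ and $\bv^{new}$. The claim is trivial for $\bl=\mathbf 0$. Otherwise put $m=\sum_i\min(l_i,0)$ and $M=\sum_i|l_i|$, and define
\[
G(t)=\frac{F^{new}(t\bl)-mt}{M},\qquad w(t)=\frac{\ip{\bv^{new}(t\bl)}{\bl}-m}{M}.
\]
Then $0\le w\le1$, and \eqref{eq:reuse} gives $h\,w(t+h)\le G(t+h)-G(t)\le h\,w(t)$ for all real $t$ and $h$. The proof of Theorem~\ref{thm:main}(ii) used only these two facts about $F$ and $v$. Hence $G(1)-G(0)=\int_0^1w(t)\,dt$, which is the claim. \qed

\end{document}
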